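\documentclass[11pt]{article}
\usepackage{amsmath, amssymb, amsthm}
\usepackage{hyperref}
\usepackage[margin=1.2in]{geometry}

\title{Edgeworth expansions under directional Cram\'er conditions:\\ the sharp size of the exceptional set}
\author{Claude}
\date{Autonomous unpublished manuscript}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{defn}[theorem]{Definition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{example}[theorem]{Example}

\newcommand{\rr}{\mathbb{R}}
\newcommand{\zz}{\mathbb{Z}}
\newcommand{\E}{\mathbb{E}}
\renewcommand{\P}{\mathbb{P}}
\renewcommand{\O}{\mathcal{O}}
\newcommand{\Res}{\mathcal{R}}
\DeclareMathOperator{\dist}{dist}

\begin{document}

\maketitle

\begin{abstract}
Cauvin proposed to check the multivariate Cram\'er condition one direction at a time. We determine how far a directional hypothesis can go. For i.i.d.\ vectors in $\rr^d$ with all moments finite and invertible covariance, we characterize the gradient directions for which every smooth function of the sample mean has Edgeworth expansions of all orders. If every $k$-dimensional projection satisfies Cram\'er's condition, where $1\le k<d$, the remaining directions form a set of Hausdorff dimension at most $d-k-1$. We construct bounded vectors which attain this bound although all their $k$-dimensional projections have $C^\infty$ densities, and one for which every direction is exceptional although almost every hyperplane projection has such a density. Finally, for a weighted mean $\sum Y_iT_i/\sum T_i$ of bounded, possibly dependent, outcomes and positive weights, smooth densities for all nontrivial linear combinations of $YT$ and $T$ guarantee a remainder $o(1/n)$ and no better rate.
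\end{abstract}

\section{Introduction and Main Results}

Many estimators are smooth functions of a sample mean. The weighted mean $\hat\mu=\sum Y_iT_i/\sum T_i$ used in AB testing is one example. The delta method gives their Gaussian limit, and Edgeworth expansions give the corrections on which the analysis of confidence intervals and of the bootstrap rests \cite{Hall}.

Throughout, $X,X_1,X_2,\dots$ are i.i.d.\ vectors in $\rr^d$, $d\ge2$, \emph{with all moments finite}, mean $\mu$ and \emph{invertible covariance} $\Sigma$. A \emph{smooth statistic with direction} $\theta$ is
\[
Z_n=\sqrt n\,\bigl(g(\bar X_n)-g(\mu)\bigr),
\]
where $g$ is Borel and $C^\infty$ near $\mu$, and $\nabla g(\mu)$ is a positive multiple of the unit vector $\theta$. Let $\sigma^2=\nabla g(\mu)^T\Sigma\nabla g(\mu)$, and let $\Phi,\phi$ be the standard Gaussian distribution function and density. Given polynomials $p_1,p_2,\dots$, put
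\[
\Delta_{n,q}=\sup_x\Bigl|\P(Z_n\le\sigma x)-\Phi(x)-\sum_{j=1}^q n^{-j/2}p_j(x)\phi(x)\Bigr|.
\]
We say that $Z_n$ has a \emph{complete Edgeworth expansion} if the $p_j$ can be chosen so that $\Delta_{n,q}=\O(n^{-(q+1)/2})$ for every $q$. We write
\[
\psi(t)=\E e^{it\cdot(X-\mu)},\qquad \rho(t)=\sqrt{1-|\psi(t)|^2}.
\]

Bhattacharya and Ghosh \cite{BG} proved that Cram\'er's condition, $\liminf_{|t|\to\infty}\rho(t)>0$, gives a complete expansion for every smooth statistic. Weaker sufficient conditions concern the conditional law of some coordinates given the others \cite{BaiRao,WHB}, or allow $\rho$ to decay polynomially \cite{AP}. For sums of real variables, Bobkov \cite{Bobkov} showed that polynomial bounds of the latter kind are also necessary for polynomial remainders. When only the linear part of a symmetric statistic satisfies Cram\'er's condition, Bentkus, G\"otze and van Zwet \cite{BGZ} obtained the remainder $\O(1/n)$. They showed that it is optimal by an example in which the underlying functions change with $n$. Bloznelis and G\"otze \cite{BlG} went below $1/n$ under an irreducibility condition which excludes ratios of means.

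In his work on the Bernoulli weighted mean, Cauvin \cite{Cauvin} suggested a geometric approach. He calls $X$ \emph{semi-lattice} if $t\cdot X$ is lattice for some $t\neq0$, and asserts that Cram\'er's condition holds exactly when $X$ is not semi-lattice. The absence of lattice directions only gives $\rho(t)>0$ for $t\ne0$, and the equivalence already fails on the line (Example \ref{ex}). The natural repair is to require Cram\'er's condition itself in every direction, or on every subspace of a given dimension. We find what this hypothesis yields. The first step is to identify the directions that obstruct an expansion.

\begin{defn}[Resonant direction]\label{def:res}
A unit vector $\theta$ is resonant if there are $A>0$, positive numbers $\varepsilon_j\to0$ and vectors $t_j$ such that
\[
1\le|t_j|\le\varepsilon_j^{-A},\qquad \rho(t_j)\le\varepsilon_j,\qquad \Bigl|\frac{t_j}{|t_j|}-\theta\Bigr|\le\varepsilon_j .
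\]
The set of resonant directions is denoted by $\Res(X)$.
\end{defn}

\begin{theorem}[Directional criterion]\label{thm:crit}
If $\theta\notin\Res(X)$, every smooth statistic with direction $\theta$ has a complete Edgeworth expansion. If $\theta\in\Res(X)$, some smooth statistic with direction $\theta$, given by a polynomial $g$, has none.
\end{theorem}

The vectors $t_j$ need not lie on the line $\rr\theta$, so a direction can be resonant while $\theta\cdot X$ has a smooth density. Our main result says how large the set of such directions can be.

\begin{theorem}[Size of the exceptional set]\label{thm:dim}~
\begin{enumerate}
\item[(i)] Let $1\le k\le d-1$. Suppose that the orthogonal projection of $X$ on $L$ satisfies Cram\'er's condition for every $k$-dimensional subspace $L$, or just for a non-meagre set of $L$ in the Grassmannian. Then $\Res(X)$ has Hausdorff dimension at most $d-k-1$.
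\item[(ii)] Let $0\le k\le d-1$. There is a bounded $X$ such that $\Res(X)$ contains the unit sphere of a $(d-k)$-dimensional subspace, while the projections of $X$ on almost every hyperplane and, if $k\ge1$, on every $k$-dimensional subspace have $C^\infty$ densities.
\end{enumerate}
\end{theorem}

Thus Cram\'er's condition in every direction gives complete expansions for all smooth statistics outside a set of directions of dimension at most $d-2$, and this bound is attained. The case $k=0$ of (ii) shows that ``every'' cannot be replaced by ``almost every'' in (i): all directions may then be resonant.

The failure can already occur for a weighted mean, and at the earliest possible order.

\begin{theorem}[Weighted means]\label{thm:wm}~
\begin{enumerate}
\item[(i)] If $\theta\cdot X$ satisfies Cram\'er's condition, every smooth statistic with direction $\theta$ satisfies $\Delta_{n,2}=o(1/n)$ with the usual Edgeworth polynomials.
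\item[(ii)] Let $\eta_n>0$ tend to $0$. There is a bounded pair $(Y,T)$, with $1\le T\le5$, such that every nontrivial linear combination of $YT$ and $T$ has a $C^\infty$ density, while the weighted mean $\hat\mu=\sum_{i\le n}Y_iT_i/\sum_{i\le n}T_i$ of i.i.d.\ copies satisfies
\[
\limsup_{n\to\infty}\frac{n\,\Delta_{n,q}}{\eta_n}=\infty
\]
for every $q$ and every choice of polynomials. Here $Y$ and $T$ are not required to be independent.
\end{enumerate}
\end{theorem}

Part (i) slightly sharpens the rate of \cite{BGZ} for a fixed law and a fixed $g$; its role is to show that (ii) is optimal. In (ii), mass of order nearly $1/n$ concentrates near one point. This mechanism comes from the example of G\"otze and van Zwet reproduced in \cite[Example 1]{BlG}. Here it is realized by a single law, all of whose one-dimensional projections are smooth. Dimension bounds for exceptional directions of Fourier transforms appear in Kaufman's work on radial decay \cite{Kaufman}. We know of no earlier result of this kind for Edgeworth expansions.

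Section \ref{sec:prelim} collects examples and classical tools. Sections \ref{sec:crit}, \ref{sec:dim} and \ref{sec:wm} prove the three theorems in turn.

\section{Preliminary results}\label{sec:prelim}

A sequence is \emph{negligible} if it is $\O(n^{-N})$ for every $N$. The letters $c,C$ denote positive constants which may change from line to line. We put
\[
W_n=\sqrt n(\bar X_n-\mu),\qquad g_n(w)=\sqrt n\bigl(g(\mu+w/\sqrt n)-g(\mu)\bigr),
\]
so that $Z_n=g_n(W_n)$. Each moment of $W_n$ is bounded in $n$. Hence $\P(|W_n|>n^{a})$ is negligible for every $a>0$.

\begin{proposition}\label{prop:rho}
The function $\rho$ is even, $\rho(s+t)\le\rho(s)+\rho(t)$, and $\rho(t)\le C|t|$. In particular $\rho$ is Lipschitz, and $\rho(\sum m_it_i)\le\sum|m_i|\rho(t_i)$ for integers $m_i$.
\end{proposition}
\begin{proof}
We have $2\rho(t)^2=\E|e^{it\cdot(X_1-X_2)}-1|^2$. Apply Minkowski's inequality together with $|e^{i(a+b)}-1|\le|e^{ia}-1|+|e^{ib}-1|$ and $|e^{ia}-1|\le|a|$.
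\end{proof}

\begin{example}\label{ex}~
\begin{enumerate}
\item If $\theta\cdot X$ is lattice, then $\rho(s\theta)=0$ for some $s\ge1$, so $\theta$ is resonant.
\item Let $X=(YT,T)$, where $T$ is Bernoulli with parameter $p\in(0,1)$, and $Y$ is centered, independent of $T$, has all moments and satisfies Cram\'er's condition. Then $|\psi(s,z)|\le1-p+p|\E e^{isY}|$, so $\Res(X)=\{\pm(0,1)\}$. The statistic $(\sum T_i)^{1/2}\hat\mu$ corresponds to $g(x,y)=x/\sqrt y$, with $g=0$ for $y\le 0$, and has direction $(1,0)$. Under these assumptions Theorem \ref{thm:crit} recovers the expansion of \cite{Cauvin}.
\item If $Y$ is uniform on $\{0,1,\sqrt2\}$, it is not lattice, but it violates Cram\'er's condition by Dirichlet's approximation theorem. Its normalized Bernoulli weighted mean takes at most $(n+1)^3$ values. It therefore has an atom of mass at least $(n+1)^{-3}$, and no complete expansion. So the non-lattice hypothesis of \cite[Theorem 1.1]{Cauvin} has to be strengthened.
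\end{enumerate}
\end{example}

Let $\phi_\Sigma$ be the $\mathcal N(0,\Sigma)$ density. The formal Edgeworth density of $W_n$ is $f_{n,q}=\phi_\Sigma\cdot(1+\sum_{j\le q}n^{-j/2}\pi_j)$, where the $\pi_j$ are polynomials determined by the cumulants of $X$. We write $\hat f(\xi)=\int e^{i\xi\cdot w}f(w)\,dw$. None of the following classical facts needs Cram\'er's condition.

\begin{theorem}\label{thm:classical}~
\begin{enumerate}
\item[(a)] \cite[Section 9]{BR} For each $q$ there is $\delta\in(0,1]$ such that
\[
|\psi(\xi/\sqrt n)^n-\hat f_{n,q}(\xi)|\le Cn^{-(q+1)/2}e^{-c|\xi|^2}\qquad\text{for }|\xi|\le2\delta\sqrt n.
\]
\item[(b)] \cite[Lemma 2.1]{BG} For each smooth statistic there are polynomials $p_j$, the usual Edgeworth polynomials, such that for every $q$, uniformly in $x$,
\[
\int_{\{g_n\le\sigma x\}}f_{n,q}(w)\,dw=\Phi(x)+\sum_{j=1}^qn^{-j/2}p_j(x)\phi(x)+o(n^{-q/2}).
\]
\item[(c)] (Esseen's inequality, \cite[Chapter V]{Petrov}) Let $F$ be bounded and nondecreasing, and let $G$ be differentiable and of bounded variation, with the same limits as $F$ at $\pm\infty$. For every $\tau_0>0$, with an absolute constant $C$,
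\[
\sup|F-G|\le C\int_{-\tau_0}^{\tau_0}\Bigl|\int e^{i\tau x}d(F-G)(x)\Bigr|\frac{d\tau}{|\tau|}+\frac{C\sup|G'|}{\tau_0}.
\]
\end{enumerate}
\end{theorem}

We also use the principle of non-stationary phase (see \cite[Section 7.7]{Hormander}).

\begin{lemma}\label{lem:phase}
Let $a\in C_c^\infty(\rr^d)$, and let $\varphi$ be real and smooth near $\operatorname{supp}a$, with $|\nabla\varphi|\ge1/2$ on this set. For all $\omega>0$ and integers $N\ge1$,
\[
\Bigl|\int a\,e^{i\omega\varphi}\Bigr|\le C\operatorname{vol}(\operatorname{supp}a)\,\omega^{-N}.
\]
Here $C$ depends only on $d$, $N$, and bounds on $\operatorname{supp}a$ for the derivatives of $a$ of orders $0$ to $N$ and of $\varphi$ of orders $1$ to $N+1$.
\end{lemma}
\begin{proof}
The operator $(i\omega|\nabla\varphi|^2)^{-1}\nabla\varphi\cdot\nabla$ fixes $e^{i\omega\varphi}$. Integrate by parts $N$ times.
\end{proof}

\section{Proof of Theorem \ref{thm:crit}}\label{sec:crit}

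After translating $X$ and rescaling $g$, we may assume that $\mu=0$ and $\nabla g(0)=\theta$. We first show that the law of $Z_n$ only feels frequencies in a narrow cone around $\theta$. Let $\mathcal D_n$ be the set of $\ell\in\{1,2,4,\dots\}$ with $\ell\le n^{1/8}$.

\begin{proposition}\label{prop:cone}
Fix a smooth statistic with direction $\theta$ and an integer $K\ge1$. There are $\delta,c,C_0,C>0$ such that the following holds for all large $n$. Suppose that, for each $\ell\in\mathcal D_n$, the number $S_\ell\in[1,n^K]$ satisfies
\begin{equation}\label{eq:hyp}
\rho(t)\ge n^{-1/3}\quad\text{whenever}\quad \delta\le s\le S_\ell\ \text{ and }\ |t-s\theta|\le\frac{C_0\ell s}{\sqrt n}+n^{-1/4}.
\end{equation}
Then, with the usual Edgeworth polynomials,
\[
\Delta_{n,2K}\le C\sum_{\ell\in\mathcal D_n}\frac{e^{-c\ell^2}}{\sqrt n\,S_\ell}+Cn^{-K}.
\]
\end{proposition}
\begin{proof}
Let $q=2K+d+4$ and take $\delta$ from Theorem \ref{thm:classical}(a). Choose a smooth, radially nonincreasing $\chi$, equal to $1$ for $|w|\le1$ and to $0$ for $|w|\ge2$. Put $\chi_1=\chi$ and $\chi_\ell(w)=\chi(w/\ell)-\chi(2w/\ell)$ for $\ell\ge2$. These functions are nonnegative, and their sum over $\mathcal D_n$ is at most $1$, with equality for $|w|\le n^{1/8}/2$. Define
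\[
F_\ell(x)=\E\bigl[\chi_\ell(W_n)\mathbf 1\{g_n(W_n)\le x\}\bigr],\qquad G_\ell(x)=\int_{\{g_n\le x\}}\chi_\ell\, f_{n,q}.
\]
Up to uniformly negligible errors, $\sum F_\ell(x)$ equals $\P(Z_n\le x)$ and $\sum G_\ell(x)$ equals $\int_{\{g_n\le x\}}f_{n,q}$.

For a suitable $C_0\ge1$ we have, on the ball $|w|\le2\ell$,
\begin{equation}\label{eq:gn}
|\nabla g_n-\theta|\le\frac{C_0\ell}{2\sqrt n},\qquad|\partial^\alpha g_n|\le\frac{C_\alpha}{\sqrt n}\quad(|\alpha|\ge2).
\end{equation}
In particular $\theta\cdot\nabla g_n\ge1/2$ there. Changing variables along the lines parallel to $\theta$, and using $|f_{n,q}(w)|\le Ce^{-c|w|^2}$, we see that $G_\ell$ is smooth and $|G_\ell'|\le Ce^{-c\ell^2}$.

Let $D(\tau)=\int e^{i\tau x}d(F_\ell-G_\ell)(x)$ and $\tau_0=\sqrt nS_\ell$. We claim that
\begin{equation}\label{eq:D}
|D(\tau)|\le Cn^{-K-2}\qquad(|\tau|\le\tau_0).
\end{equation}
By conjugation we may take $\tau\ge0$. Fourier inversion gives
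\[
D(\tau)=\frac1{(2\pi)^d}\int I_\tau(\xi)\bigl(\psi(\xi/\sqrt n)^n-\hat f_{n,q}(\xi)\bigr)d\xi,\qquad I_\tau(\xi)=\int\chi_\ell(w)e^{i(\tau g_n(w)-\xi\cdot w)}dw.
\]
Let $B_\tau$ be the ball with center $\tau\theta$ and radius $C_0\ell\tau/\sqrt n+n^{1/4}$. For $\xi\notin B_\tau$ put $\omega=|\xi-\tau\theta|$. By \eqref{eq:gn}, the phase $(\tau g_n(w)-\xi\cdot w)/\omega$ has gradient of norm between $1/2$ and $3/2$, and uniformly bounded higher derivatives. Lemma \ref{lem:phase} gives $|I_\tau(\xi)|\le C_N\ell^d\omega^{-N}$. So the complement of $B_\tau$ makes a negligible contribution.

On $B_\tau$ we use $|I_\tau|\le C\ell^d$. If $\tau\le\delta\sqrt n$, then $|\xi|\le2\delta\sqrt n$ on $B_\tau$, and Theorem \ref{thm:classical}(a) bounds the contribution by $C\ell^dn^{-(q+1)/2}\le Cn^{-K-2}$. If $\delta\sqrt n\le\tau\le\tau_0$, then \eqref{eq:hyp} with $s=\tau/\sqrt n$ gives $|\psi(\xi/\sqrt n)|^n\le\exp(-n^{1/3}/2)$ on $B_\tau$. Moreover $|\xi|\ge\delta\sqrt n/2$ there, so $|\hat f_{n,q}(\xi)|\le Ce^{-cn}$. The volume of $B_\tau$ is at most a power of $n$, and \eqref{eq:D} follows.

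Now apply Esseen's inequality to $F_\ell$ and $G_\ell+D(0)\Phi$, which have the same limits at $\pm\infty$. Since $|g_n|\le C\ell$ on the support of $\chi_\ell$, we have $|D'|\le C\ell$. Thus
\[
|D(\tau)-D(0)e^{-\tau^2/2}|\le C\min(n|\tau|,n^{-K-2})\qquad(|\tau|\le\tau_0),
\]
and so $\sup|F_\ell-G_\ell|\le Ce^{-c\ell^2}/\tau_0+Cn^{-K-1}$. Sum over the $\O(\log n)$ values of $\ell$, use Theorem \ref{thm:classical}(b), and discard the terms of index $j>2K$.
\end{proof}

For the converse we detect the failure of an expansion at a single frequency.

\begin{lemma}\label{lem:decay}
If $Z_n$ has a complete Edgeworth expansion, then $\sup\{|\E e^{i\tau Z_n}|:\sqrt n\le\tau\le n^B\}$ is negligible for every $B\ge1$.
\end{lemma}
\begin{proof}
Let $G$ be the approximation of order $q$ to the distribution function of $Z_n$. Integrating by parts on $(-n,n]$ and bounding the two tails, we obtain
\[
\Bigl|\E e^{i\tau Z_n}-\int e^{i\tau x}dG(x)\Bigr|\le C(1+n\tau)\Delta_{n,q}+Ce^{-cn}.
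\]
The integral is a polynomial in $\tau$, with bounded coefficients, times $e^{-\sigma^2\tau^2/2}$. It is therefore negligible for $\tau\ge\sqrt n$. Since $q$ is arbitrary, the lemma follows.
\end{proof}

A direct lower bound for $|\E e^{i\tau Z_n}|$ is difficult, because different peaks of $\psi$ may cancel. We avoid this by recovering a fixed bump function from the oscillations of a whole family of statistics. For an even integer $m\ge2$, let $\mathcal P$ be the space of real homogeneous polynomials of degree $m+1$ on $\rr^d$. It contains $Q_z(w)=|w|^m\,z\cdot w$ for every $z\in\rr^d$.

\begin{lemma}\label{lem:bump}
Let $P\in\mathcal P$, $w_0\ne0$ and $\eta>0$. Suppose that $v_j\to\nabla P(w_0)$ and $\kappa_j\to\infty$. There are a nonnegative, nonzero $a\in C_c^\infty(\rr^d)$ and uniformly bounded continuous functions $J_j$ such that
\[
\sup_{w\in\rr^d}\Bigl|a(w)-\kappa_j^d\int_{|z|\le\eta}J_j(z)\,e^{i\kappa_j(P(w)+Q_z(w)-v_j\cdot w)}dz\Bigr|\longrightarrow0 .
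\]
\end{lemma}
\begin{proof}
The map $y=|w|^mw$ is a homeomorphism of $\rr^d$, and its inverse $w(y)$ is smooth away from $0$. Put $\varphi_j(y)=P(w(y))-v_j\cdot w(y)$. Choose $a$ supported in a ball around $w_0$ which avoids $0$, and which is so small that $|\nabla\varphi_j|\le\eta/2$ on the support of $a(w(\cdot))$ for all large $j$. Set
\[
J_j(z)=(2\pi)^{-d}\int a(w(y))\,e^{-i\kappa_j(\varphi_j(y)+z\cdot y)}dy .
\]
These functions are uniformly bounded. Since $z\cdot y=Q_z(w)$, Fourier inversion gives
\[
a(w)=\kappa_j^d\int_{\rr^d}J_j(z)\,e^{i\kappa_j(P(w)+Q_z(w)-v_j\cdot w)}dz .
\]
For $|z|\ge\eta$, Lemma \ref{lem:phase} with $\omega=\kappa_j|z|$ gives $|J_j(z)|\le C(\kappa_j|z|)^{-d-1}$. The region $|z|\ge\eta$ therefore contributes $\O(1/\kappa_j)$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:crit}]
\emph{Non-resonant directions.} Let $\theta\notin\Res(X)$, fix $K$, and take $S_\ell=n^K$. Suppose that \eqref{eq:hyp} fails for infinitely many $n$. For these $n$, when large, we get $t$ with
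\[
\rho(t)<n^{-1/3},\qquad\delta/2\le|t|\le2n^K,\qquad\bigl|t/|t|-\theta\bigr|\le Cn^{-1/4}.
\]
The vectors $\lceil2/\delta\rceil t$ then satisfy Definition \ref{def:res} with $\varepsilon=n^{-1/5}$ and $A=5K+1$, a contradiction. So Proposition \ref{prop:cone} gives $\Delta_{n,2K}=\O(n^{-K})$ for every $K$, and the expansion is complete.

\medskip
\emph{Resonant directions.} Take $A$, $\varepsilon_j<1$ and $t_j$ as in Definition \ref{def:res}. Write
\[
t_j=s_j(\theta+\alpha_je_j),\qquad s_j=|t_j|,\quad 0\le\alpha_j\le\varepsilon_j,\quad|e_j|=1 .
\]
Fix an even $m\ge4(A+1)$, and put
\[
n_j=\bigl\lceil\max(\alpha_j,\varepsilon_j^{A+1})^{-2/m}\bigr\rceil,\qquad\tau_j=s_j\sqrt{n_j}.
\]
Then $\varepsilon_j^{-2/m}\le n_j\le2\varepsilon_j^{-1/2}$. Hence
\begin{equation}\label{eq:sizes}
n_j\to\infty,\qquad n_j\varepsilon_j^2\to0,\qquad1\le s_j\le n_j^{Am/2}.
\end{equation}
By Lemma \ref{lem:decay}, it suffices to find a polynomial $g$ with $\nabla g(0)=\theta$ such that $|\E e^{i\tau_jZ_{n_j}}|\ge n_j^{-C}$ for infinitely many $j$.

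Suppose first that $s_j\alpha_j\sqrt{n_j}$ is bounded along a subsequence. Along it, $\rho(s_j\theta)\le\varepsilon_j+Cs_j\alpha_j\le Cn_j^{-1/2}$. For $g(x)=\theta\cdot x$ we get $|\E e^{i\tau_jZ_{n_j}}|=(1-\rho(s_j\theta)^2)^{n_j/2}\ge c$ for large $j$, as required.

Otherwise $s_j\alpha_j\sqrt{n_j}\to\infty$. Then $\alpha_j>\varepsilon_j^{A+1}$ for large $j$, because $s_j\varepsilon_j^{A+1}\sqrt{n_j}\to0$. Put
\[
v_j=\alpha_jn_j^{m/2}e_j,\qquad\kappa_j=s_jn_j^{(1-m)/2}.
\]
We have $|v_j|\to1$ and $\kappa_j|v_j|=s_j\alpha_j\sqrt{n_j}$, so $\kappa_j\to\infty$. Passing to a subsequence, we may assume that $v_j\to v$, with $|v|=1$. For $P\in\mathcal P$, let $Z^P_n=\theta\cdot W_n+n^{-m/2}P(W_n)$ be the statistic given by $g(x)=\theta\cdot x+P(x)$. Writing $W=W_{n_j}$, we have
\begin{equation}\label{eq:phase}
\tau_jZ^P_{n_j}=\sqrt{n_j}\,t_j\cdot W+\kappa_j\bigl(P(W)-v_j\cdot W\bigr).
\end{equation}

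The polynomial $P_*=Q_v/(m+1)$ satisfies $\nabla P_*(v)=v$, and its Hessian at $v$ is the invertible matrix $(mI+m^2vv^T)/(m+1)$. By the implicit function theorem, there is an open ball $\mathcal U\subset\mathcal P$ around $P_*$ such that every $P\in\mathcal U$ has a point $w_0\neq0$ with $\nabla P(w_0)=v$.

Fix $P\in\mathcal U$ and $\eta>0$, and apply Lemma \ref{lem:bump}. Evaluate its conclusion at $w=W$, multiply by $\zeta_j=e^{i\sqrt{n_j}\,t_j\cdot W}$, and take expectations. By \eqref{eq:phase},
\[
\bigl|\E[a(W)\zeta_j]\bigr|\le C\kappa_j^d\sup_{|z|\le\eta}\bigl|\E\exp(i\tau_jZ^{P+Q_z}_{n_j})\bigr|+o(1).
\]
Now $\E|\zeta_j-\E\zeta_j|^2=1-|\psi(t_j)|^{2n_j}\le n_j\varepsilon_j^2\to0$, and $|\E\zeta_j|\to1$. By the central limit theorem, the left side tends to $\int a\,\phi_\Sigma>0$. Hence the supremum exceeds $\kappa_j^{-d-1}$ for all large $j$.

Since $P$ and $\eta$ were arbitrary, for every $j_0$ the open set
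\[
\bigcup_{j\ge j_0}\bigl\{P\in\mathcal U:|\E\exp(i\tau_jZ_{n_j}^P)|>\kappa_j^{-d-1}\bigr\}
\]
is dense in $\mathcal U$. By Baire's theorem, some $P$ belongs to all these sets. As $\kappa_j\le s_j\le n_j^{Am/2}$ by \eqref{eq:sizes}, the polynomial $g(x)=\theta\cdot x+P(x)$ has the required property.
\end{proof}

\section{Proof of Theorem \ref{thm:dim}}\label{sec:dim}

The upper bound rests on a geometric observation. The hypothesis produces an open cone in which $\rho$ stays away from $0$ at infinity. Short integer combinations of points where $\rho$ is small must avoid this cone, which forces those points to lie close to a subspace.

\begin{lemma}\label{lem:flat}
Under the hypothesis of Theorem \ref{thm:dim}(i), there is $C_1$ such that, for all $R\ge1$ and $\varepsilon>0$, the set
\[
\Gamma=\{t:|t|\le R,\ \rho(t)\le\varepsilon\}
\]
lies within distance $C_1\varepsilon R$ of a linear subspace of dimension $d-k$.
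\end{lemma}
\begin{proof}
Let $\mathcal F_l$ be the set of $k$-dimensional subspaces $L$ such that $\rho(t)\ge1/l$ for all $t\in L$ with $|t|\ge l$. These sets are closed, and their union over the integers $l\ge1$ is non-meagre. So some $\mathcal F_l$ has an interior point $L_0$. All small rotations of $L_0$ belong to $\mathcal F_l$. Hence there is $\gamma>0$ such that
\begin{equation}\label{eq:freecone}
\rho(t)\ge1/l\quad\text{if }|t|\ge l\text{ and }\bigl|t/|t|-v\bigr|\le\gamma\text{ for some unit vector }v\in L_0 .
\end{equation}

Put $r=d-k$. Choose $t_1,\dots,t_{r+1}$ successively in the compact set $\Gamma$, so that $t_i$ has the largest possible distance $h_i$ from $V_{i-1}=\operatorname{span}(t_1,\dots,t_{i-1})$. Then $h_1\ge\dots\ge h_{r+1}=:h$, and $\Gamma$ lies within distance $h$ of $V_r$. It suffices to prove $h\le C_1\varepsilon R$, and we may assume $h>0$.

The space $V_{r+1}$ has dimension $d-k+1$, so it contains a unit vector $v=\sum c_it_i$ of $L_0$. Let $u_1,\dots,u_{r+1}$ be the Gram--Schmidt basis obtained from the $t_i$. We have $t_j\cdot u_i=0$ for $j<i$, $t_i\cdot u_i=h_i$, and $|t_j\cdot u_i|\le h_i$ for $j>i$ by maximality. Taking the scalar product of $v$ with $u_i$ gives $|c_i|\le1/h+\sum_{j>i}|c_j|$. Therefore $\sum|c_i|\le2^{d}/h$.

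Let $m_i$ be the number $DRc_i$ rounded towards zero, and let $t=\sum m_it_i$. Then $|t-DRv|\le dR$. If $D$ is large enough in terms of $d,l,\gamma$, then \eqref{eq:freecone} applies to $t$. By Proposition \ref{prop:rho},
\[
\frac1l\le\rho(t)\le\varepsilon\sum|m_i|\le\frac{2^dDR\varepsilon}{h}.
\]
This proves the lemma with $C_1=2^dDl$.
\end{proof}

Our examples are variants of the classical Riesz products \cite[Chapter V]{Zygmund}, built from Fej\'er kernels. Convolve $\mathbf 1_{[-1/2,1/2]}$ with an even $C^\infty$ density supported in $[-1/2,1/2]$, and let $u$ be the convolution of the result with itself. Then $u$ is an even $C^\infty$ density supported in $[-2,2]$, we have $\hat u\ge0$, and $\hat u$ vanishes on $2\pi\zz\setminus\{0\}$. Put $f(x)=u(x_1)\cdots u(x_d)$.

Let $H_1,H_2,\dots$ be real $d\times r$ matrices and let $M_1,M_2,\ldots\ge2$ be integers. Put $\Lambda_0=\{0\}$ and
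\[
\Lambda_j=\Bigl\{\sum_{i\le j}H_im_i:m_i\in\zz^r,\ |m_i|_\infty<M_i\Bigr\},\qquad R_j=\max_{\lambda\in\Lambda_j}|\lambda|,\qquad\Lambda=\bigcup_j\Lambda_j .
\]
We say that the points of $\Lambda_j\setminus\Lambda_{j-1}$ have \emph{level} $j$. We assume that
\begin{equation}\label{eq:lac}
|H_jm|\ge2R_{j-1}+j\qquad(j\ge1,\ m\in\zz^r\setminus\{0\}).
\end{equation}
Looking at the last index where two representations differ, we see that each $\lambda\in\Lambda$ has a unique representation, and that distinct points of $\Lambda$ are at distance at least $1$. Define
\[
c_\lambda=\prod_{i}\prod_{l=1}^r\Bigl(1-\frac{|m_{i,l}|}{M_i}\Bigr),\qquad\Psi(t)=\sum_{\lambda\in\Lambda}c_\lambda\hat f(t-\lambda).
\]

\begin{lemma}\label{lem:riesz}
Under \eqref{eq:lac}, $\psi=\Psi/\Psi(0)$ is the characteristic function of a symmetric random vector $X\in[-2,2]^d$, and the following hold.
\begin{enumerate}
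\item[(a)] $0\le\psi(t)\le C_N(1+\dist(t,\Lambda))^{-N}$ for every $N$.
\item[(b)] $1-\psi(h)\le C/M_j$ for every column $h$ of $H_j$.
\item[(c)] $\rho(t)>0$ for $t\neq0$. In particular $\Sigma$ is invertible.
\item[(d)] Let $L\ne\{0\}$ be a subspace. If $\dist(\lambda,L)\ge|\lambda|^c$ for some $c\in(0,1)$ and all but finitely many $\lambda\in\Lambda$, then the projection of $X$ on $L$ has a $C^\infty$ density.
\end{enumerate}
\end{lemma}
\begin{proof}
The function $\hat f$ is nonnegative and rapidly decreasing, and $\Lambda$ is $1$-separated. So the series converges locally uniformly, $\Psi(0)\ge1$, and (a) holds. Let $K_M(y)=\sum_{|m|<M}(1-|m|/M)e^{imy}\ge0$ be the Fej\'er kernel. The partial sum over $\Lambda_j$ is the Fourier transform of the even nonnegative function
\[
f(x)\prod_{i\le j}\ \prod_{h\text{ column of }H_i}K_{M_i}(h\cdot x).
\]
L\'evy's continuity theorem now gives $X$.

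For (b), let $h$ be the $l$-th column of $H_j$. Let $c'_\lambda\ge0$ be the product defining $c_\lambda$ with $m_{j,l}$ replaced by $m_{j,l}+1$. It equals $c_{\lambda+h}$ or $0$, and $c'_\lambda\ge c_\lambda-1/M_j$. Since $\hat f$ is even and nonnegative,
\[
\Psi(h)\ge\sum_{\lambda\in\Lambda} c'_\lambda\hat f(\lambda)\ge\Psi(0)-\frac1{M_j}\sum_{\lambda\in\Lambda}\hat f(\lambda).
\]

For (c), note that by \eqref{eq:lac} the shell $R_{j-1}<|t|<R_{j-1}+j$ contains no point of $\Lambda$. If $\rho(t)=0$ with $t\ne0$, then $\psi=1$ on $\zz t$. This set contains points arbitrarily far from $\Lambda$, which contradicts (a).

For (d), let $t\in L$ be large. If $|\lambda|\le|t|/2$, then $|t-\lambda|\ge|t|/2$. Otherwise $|t-\lambda|\ge(|t|/2)^c$. By (a), the restriction of $\psi$ to $L$ decreases faster than any power.
\end{proof}

It remains to choose the matrices. Their ranges should converge to a fixed subspace of dimension $d-k$, while being eventually transverse to any given subspace of dimension $k$. The osculating spaces of the moment curve do this, by the classical property of Wronskians. Let $\nu(z)=(1,z,z^2/2!,\dots,z^{d-1}/(d-1)!)^T$, and let $H(z)$ be the $d\times r$ matrix with columns $\nu(z),\nu'(z),\dots,\nu^{(r-1)}(z)$. Thus $H(0)$ is the standard inclusion of $\rr^r$ in $\rr^d$.

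\begin{lemma}\label{lem:wronski}
For every subspace $L$ of dimension $d-r$ there is $c_L>0$ such that $\dist(H(z)m,L)\ge c_Lz^{d^2}|m|$ for all $m\in\rr^r$ and all sufficiently small $z>0$.
\end{lemma}
\begin{proof}
Write $L=\ker B$, where $B$ is an $r\times d$ matrix with orthonormal rows, so that $\dist(t,L)=|Bt|$. The coordinates of $B\nu(z)$ are $r$ linearly independent polynomials. Their Wronskian $\det BH(z)$ is therefore a nonzero polynomial: after passing to a basis with distinct degrees, its leading coefficient is a nonzero multiple of a Vandermonde determinant. Its degree is at most $d^2$, so $|\det BH(z)|\ge cz^{d^2}$ for small $z>0$. The entries of $BH(z)$ stay bounded, and the formula for the inverse matrix gives the claim.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:dim}]
Put $r=d-k$.

(i) Let $\Res_A$ be the set of directions which satisfy Definition \ref{def:res} with a given integer $A$. It suffices to bound the dimension of each $\Res_A$. If $\theta\in\Res_A$, then for infinitely many $i$ there is $t$ with
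\[
\rho(t)\le2^{-i},\qquad\bigl|t/|t|-\theta\bigr|\le2^{-i},\qquad 2^{a-1}\le|t|\le2^{a}
\]
for some integer $1\le a\le A(i+1)$. Let $V_{i,a}$ be the subspace given by Lemma \ref{lem:flat} for $\varepsilon=2^{-i}$ and $R=2^a$. Then $\dist(\theta,V_{i,a})\le(2C_1+1)2^{-i}$. The unit vectors satisfying this inequality can be covered by $C2^{i(r-1)}$ balls of radius $2^{-i}$. For every $i_0$, the balls with $i\ge i_0$ cover $\Res_A$. For $s>r-1$, the sum of the $s$-th powers of their radii is at most
\[
CA\sum_{i\ge i_0}(i+1)\,2^{i(r-1-s)},
\]
which tends to $0$ as $i_0\to\infty$. Thus $\Res_A$ has dimension at most $r-1$.

(ii) Let $\beta=d^2+4d+4$. Starting from a large $N_1$, choose successively increasing integers $N_j\ge\max(2^j,R_{j-1},\#\Lambda_{j-1})$, and put
\[
H_j=N_j^{\beta}H(1/N_j),\qquad M_j=N_j^4 .
\]
As $N_1$ is large, $|m|/2\le|H(1/N_j)m|\le2|m|$, and \eqref{eq:lac} holds. Let $X$ be given by Lemma \ref{lem:riesz}. There are at most $CN_j^{4d+1}$ points of level $j$, and they satisfy $N_j^\beta/4\le|\lambda|\le CN_j^{\beta+4}$. By Lemma \ref{lem:riesz}(d), the projection on a subspace $L\neq\{0\}$ has a $C^\infty$ density provided that
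\begin{equation}\label{eq:far}
\dist(\lambda,L)\ge N_j\quad\text{for all large $j$ and all $\lambda$ of level $j$.}
\end{equation}
If $\dim L=k\geq 1$, Lemma \ref{lem:wronski} gives $\dist(\lambda,L)\ge c_LN_j^{\beta-d^2}-R_{j-1}$ for large $j$, so \eqref{eq:far} holds. If $L$ is a hyperplane with uniformly distributed unit normal, then $\dist(\lambda,L)<N_j$ has probability at most $CN_j/|\lambda|$. Summing over the points of level $j$ gives at most $CN_j^{4d+2-\beta}$, which is summable in $j$. By the Borel--Cantelli lemma, \eqref{eq:far} holds for almost every hyperplane.

Finally, let $\theta$ be a unit vector of $\rr^r\subset\rr^d$. Let $m\in\zz^r$ be a nearest integer point to $N_j\theta$, and let $t_j=H_jm$. By Proposition \ref{prop:rho} and Lemma \ref{lem:riesz}(b),
\[
\rho(t_j)\le CN_jM_j^{-1/2}=C/N_j .
\]
Since $H(1/N_j)=H(0)+\O(1/N_j)$, we also have $|t_j/|t_j|-\theta|\le C/N_j$ and $1\le|t_j|\le CN_j^{\beta+1}$. So $\theta$ is resonant, with $\varepsilon_j=N_j^{-1/2}$ and $A=2\beta+3$.
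\end{proof}

\begin{remark}
Theorem \ref{thm:crit} also applies to laws which satisfy no weak Cram\'er condition in the sense of \cite{AP}. Take $d=2$, $r=1$, $H_j=a_j(1,1/j)^T$ with $a_j=j^2(R_{j-1}+2^j)$, and $M_j\ge e^{a_j}$. By Lemma \ref{lem:riesz}(b), $\rho$ has no polynomial lower bound at infinity. If $|t|\ge1$ and $\rho(t)\to0$, then by (a) and (c) the point $t$ is at bounded distance from a point of level $j\to\infty$. Hence $|t|\ge2^j$, and $t$ has slope $1/j+\O(j^{-2})$. The only possible resonant directions are thus $\pm(1,0)$. They would require $\varepsilon\ge c/j$, which contradicts $|t|\le\varepsilon^{-A}$. So $\Res(X)$ is empty, and every smooth statistic has a complete expansion.
\end{remark}

\section{Proof of Theorem \ref{thm:wm}}\label{sec:wm}

For the upper bound we need that Cram\'er's condition spreads from a line to any tube around it.

\begin{lemma}\label{lem:tube}
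Suppose that $\theta\cdot X$ satisfies Cram\'er's condition. Then $\inf_{s\ge\delta}\rho(s\theta)>0$ for every $\delta>0$, and $\liminf_{s\to\infty}\inf_{|b|\le B}\rho(s\theta+b)>0$ for every $B>0$.
\end{lemma}
\begin{proof}
A zero of $\rho(s\theta)$ with $s>0$ would recur at all multiples of $s$, so the first claim follows by continuity. If the second fails, there are a convergent sequence $b_j$ and numbers $s_j$ with $s_{j+1}-s_j\to\infty$ and $\rho(s_j\theta+b_j)\to0$. Proposition \ref{prop:rho} then gives $\rho((s_{j+1}-s_j)\theta)\to0$, a contradiction.
\end{proof}

For the example, take $d=2$ and $r=1$ in Lemma \ref{lem:riesz}. At stage $j$, first choose $b_j\in2\pi\zz$ with $b_j\ge2R_{j-1}+j$. Then choose an integer $n_j\ge b_j^4$ with $b_j\eta_{n_j}\le1/j$, and put
\[
H_j=b_j(\sqrt{n_j},-1)^T,\qquad M_j=n_j^{10}.
\]
Condition \eqref{eq:lac} holds. Let $(U,V)$ be the resulting vector.

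\begin{lemma}\label{lem:UV}
The variable $U$ has density $u$, and every nontrivial linear combination of $U$ and $V$ has a $C^\infty$ density. Moreover, for large $j$, with $n=n_j$ and $b=b_j$,
\begin{equation}\label{eq:atom}
\P\Bigl(\Bigl|\sum_{i=1}^n\bigl(b\sqrt n\,U_i-bV_i\bigr)-3bn\Bigr|\le\frac1n\Bigr)\ge\frac c{bn}.
\end{equation}
\end{lemma}
\begin{proof}
The second coordinate of a nonzero $\lambda\in\Lambda$ belongs to $2\pi\zz\setminus\{0\}$. Hence $\Psi(s,0)=\hat u(s)$, so $\Psi(0)=1$ and $U$ has density $u$. The points of level $j$ make an angle $\O(n_j^{-1/2})$ with the first axis. For any other line $L$ we therefore have $\dist(\lambda,L)\ge c_L|\lambda|$ with finitely many exceptions, and Lemma \ref{lem:riesz}(d) applies.

Let $h=H_j$, and write $h\cdot(U_i,V_i)=2\pi k_i+e_i$ with $k_i\in\zz$ and $-\pi<e_i\le\pi$. By Lemma \ref{lem:riesz}(b),
\[
\E e_i^2\le C\,\E(1-\cos e_i)=C(1-\psi(h))\le Cn^{-10}.
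\]
Thus $\P(|\sum e_i|>1/n)=\O(n^{-6})$, and $|\E e^{2\pi isk_1}-\psi(sh)|\le Cn^{-5}$ for $|s|\le1/2$. Since $3bn\in2\pi\zz$, Fourier inversion on $\zz$ gives
\begin{equation}\label{eq:llt}
\P\Bigl(2\pi\sum_{i=1}^n k_i=3bn\Bigr)=\int_{-1/2}^{1/2}\psi(sh)^ne^{-3ibns}ds+\O(n^{-4}).
\end{equation}
Fix $\delta>0$ such that $\psi(t)\le e^{-c|t|^2}$ for $|t|\le2\delta$, and define $c_0>0$ by $\sup_{|x|\ge\delta}\hat u(x)=1-2c_0$. We split the integral into three ranges.

For $|s|\le\delta/(b\sqrt n)$, substitute $y=bns$, so that $sh=yn^{-1/2}(1,-n^{-1/2})$. By Taylor's formula and dominated convergence, this range contributes
\[
\frac1{bn}\Bigl(\int_\rr e^{-y^2\E U^2/2-3iy}\,dy+o(1)\Bigr),
\]
and the last integral is positive.

For $\delta/(b\sqrt n)\le|s|\le c_0/(2b)$, the bound $|V|\le2$ gives
\[
0\le\psi(sh)\le\hat u(sb\sqrt n)+2|s|b\le1-c_0 .
\]

For $c_0/(2b)\le|s|\le1/2$, the point $sh$ is at distance at least $c_0\sqrt n/2$ from $\zz h$. As $R_{j-1}\le n^{1/4}$, it is at distance at least $c_0\sqrt n/2-n^{1/4}$ from $\Lambda_j$. Points of higher level have norm at least $R_j\ge|h|$, so they are at distance at least $|h|/2$ from $sh$. By Lemma \ref{lem:riesz}(a), $\psi(sh)\le1/2$ for large $j$.

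The last two ranges contribute $\O(e^{-cn})$. Since $bn\le n^{5/4}$, the probability in \eqref{eq:llt} is at least $c/(bn)$, and \eqref{eq:atom} follows.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:wm}]
(i) Fix $B\ge1$, and apply Proposition \ref{prop:cone} with $K=2$ and $S_\ell=B\sqrt n/\ell$. The points $t$ in \eqref{eq:hyp} satisfy $|t-s\theta|\le C_0B+1$. By Lemma \ref{lem:tube}, $\rho(t)$ is bounded below by a positive constant when $s$ exceeds some $s_0=s_0(B)$. When $\delta\le s\le s_0$ we have $|t-s\theta|=\O(n^{-1/4})$, so the same is true for large $n$, by the first part of that lemma. Thus \eqref{eq:hyp} holds for large $n$, and
\[
\limsup_{n\to\infty}n\Delta_{n,4}\le\frac CB\sum_{\ell=1,2,4,\dots}\ell e^{-c\ell^2},
\]
where $c$ and $C$ do not depend on $B$. Let $B\to\infty$, and note that $\Delta_{n,2}\le\Delta_{n,4}+\O(n^{-3/2})$.

(ii) With $(U,V)$ as in Lemma \ref{lem:UV}, put $T=3+V$ and $Y=U/T$. Then $1\le T\le5$, and $(YT,T)=(U,3+V)$ has the required densities. The weighted mean corresponds to $g(x,y)=x/y$, and $Z_n=\sqrt n\,\hat\mu$ because $\E U=0$.

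Let $n=n_j$ and $b=b_j$. The event in \eqref{eq:atom} reads $|b\sqrt n\sum Y_iT_i-b\sum T_i|\le1/n$. Dividing by $b\sum T_i\ge n$, we obtain
\[
\P\bigl(|Z_n-1|\le n^{-2}\bigr)\ge\frac c{bn}.
\]
For fixed $q$ and fixed polynomials, the approximating function in $\Delta_{n,q}$ is Lipschitz uniformly in $n$. Hence $2\Delta_{n,q}\ge c/(bn)-Cn^{-2}\ge c/(2bn)$ for large $j$. It follows that
\[
\frac{n_j\Delta_{n_j,q}}{\eta_{n_j}}\ge\frac{c}{4b_j\eta_{n_j}}\ge\frac{cj}4\longrightarrow\infty .\qedhere
\]
\end{proof}

\end{document}
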